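# Sample Complexity of Learning a Metric Without Learning Its Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mahalanobis metric is good for a classification task if some hypothesis from a given base class predicts well on the transformed data. Existing guarantees for finding such a metric need about $V+F$ samples, where $V$ is the log-covering number of the metrics and $F$ is the fat-shattering dimension of the base class. That is enough to learn the classifier too. We show that the metric alone is polynomially cheaper, even under heavy label noise. For every Lipschitz base class of bounded Helly number, and every margin-separable distribution whose labels are flipped at an unknown constant rate, $\tilde O(V+V^{c}F^{1-c})$ samples suffice. The exponent $c>0$ depends only on the Helly number. For Helly number two, which includes all Lipschitz classifiers and their monotone or invariant subclasses, we obtain the optimal exponent $c=1/3$. The proof uses hypergraph containers to test local constraints from one noisy copy of the labels. For low-rank metrics with arbitrary Lipschitz classifiers, we determine the minimax error up to logarithms in terms of sample size, dimension, margin and noise level. The saving is lost when the noise rate may vary with the input. Empirical risk minimization loses it even when the rate is constant.

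## 1 Introduction

When observations consist of many measurements, a useful first step is to find out which combinations of them matter. *Metric learning* does this by choosing a linear map $M$ under which the classes are easy to tell apart. The map has value of its own. It says what to measure and store, and a classifier can be trained on top of it later.

Verma and Branson (2015) formalized this in their *classifier-based* framework, where the error of $M$ is the error of the best hypothesis from a base class $\mathcal H$ applied to $Mx$. In dimension $D$, they show that roughly $D^2+F$ samples suffice to find a nearly optimal metric, where $F$ is the fat-shattering dimension of $\mathcal H$. They also give a lower bound of this order, but it concerns algorithms that return a classifier. It leaves open the cost of returning only $M$. The difference matters, because for flexible base classes $F$ is exponential in the rank of the metric and dominates the bound.

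There is a reason to hope for less. To discard a bad metric, it is enough to find a few labeled points that no hypothesis can fit. Label noise appears to destroy this argument. At a constant noise rate, even the best metric can show a linear number of such conflicts, and the conflicts that expose a bad metric are a vanishing fraction of them.

Our main result is that the saving survives. Suppose that every set of labeled points that $\mathcal H$ cannot fit contains at most $q$ points that it cannot fit. Under random label noise of any rate bounded away from $1/2$, the dependence on $F$ then drops to $F^{1-c}$, with $c>0$ depending only on $q$ (Theorem 1). No further structure of the Lipschitz class $\mathcal H$ is needed. For $q=2$ the bound is $\tilde O(V+V^{1/3}F^{2/3})$, and this exponent is optimal. In general $c$ must tend to zero as $q$ grows (Theorem 3).

Verma and Branson also ask how the error depends on the numbers of informative and uninformative measurements and on the noise level. We answer this for rank-$r$ metrics and the class of all Lipschitz functions (Theorem 4). At margin $\gamma$, put $K=\gamma^{-r}$ and $d=\min\{D,\gamma^{-2}\}$. Learning a classifier requires order $K$ samples. For fixed $r$ and small constant error, the cost of the metric is as follows, up to logarithms.

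| Labels | Samples necessary and sufficient |
|---|---|
| Noiseless | $\sqrt{dK}$ |
| Flipped at a constant rate at most $\eta$ | $\sqrt{dK}+(\eta d)^{1/3}K^{2/3}$ |
| Flipped at an input-dependent rate at most $\eta$ | $\sqrt{dK}+\eta K$ |

The middle rate is attained by a simple criterion based on close pairs of points. At a constant noise rate, empirical risk minimization (ERM) needs order $K$ samples (Theorem 5). Thus a distance-based criterion is polynomially better than ERM at the classifier-based objective itself.

## 2 Preliminaries

Observations lie in the unit ball of $\mathbb R^D$ and labels in $\{\pm1\}$. Let $\mathcal M$ be a class of $r\times D$ matrices of spectral norm at most one, where $r=D$ is allowed. Let $\mathcal H$ be a class of real $1$-Lipschitz functions on the unit ball of $\mathbb R^r$. Other radii and Lipschitz constants reduce to these by rescaling the margin.

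**Classifier-based error.** For a distribution $\mathcal D$ on labeled observations, define
$$
\operatorname{err}(M,\mathcal D):=\inf_{h\in\mathcal H}\mathbf P[y\,h(Mx)\le0],\qquad
\operatorname{err}^\gamma(M,\mathcal D):=\inf_{h\in\mathcal H}\mathbf P[y\,h(Mx)<\gamma].
$$
An algorithm receives $m$ i.i.d. examples and returns a metric $\hat M\in\mathcal M$.

**Label noise.** We say that $\mathcal D$ has *margin* $\gamma\in(0,1]$ if there are $M^*\in\mathcal M$ and $h^*\in\mathcal H$ with $|h^*(M^*x)|\ge\gamma$ almost surely, and $y$ is the *clean label* $f(x):=\operatorname{sign}h^*(M^*x)$ flipped with probability $\eta(x)$. For a known $\eta<1/2$, the noise is

- *uniform at level $\eta$* if $\eta(x)$ is an unknown constant in $[0,\eta]$;
- *bounded at level $\eta$* if $\eta(x)$ is an arbitrary function into $[0,\eta]$.

In both cases $\mathrm{opt}:=\mathbf P[y\ne f(x)]$ is the smallest error of any metric. Conditioning on $x$ shows that the *excess error* satisfies
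$$
(1-2\eta)\inf_h\mathbf P[f(x)h(Mx)\le0]\;\le\;\operatorname{err}(M,\mathcal D)-\mathrm{opt}\;\le\;\inf_h\mathbf P[f(x)h(Mx)\le0].\tag{1}
$$

**Complexity parameters.** Let $F:=\max\{1,\mathsf{Fat}_{\gamma/16}(\mathcal H)\}$. Let $\mathcal N\subset\mathcal M$ be a smallest $\gamma/2$-cover in spectral norm, and put $V:=1+\ln|\mathcal N|$. A volume argument gives $V\le1+rD\ln(1+4/\gamma)$.

Call a finite set of labeled points $(u_i,y_i)$ *feasible* if some $h\in\mathcal H$ has $y_ih(u_i)\ge\gamma/2$ for all $i$. The *Helly number* of $\mathcal H$ is the least $q$ such that every infeasible set has an infeasible subset of at most $q$ points. This is a margin version of the dual Helly number of Bousquet et al. (2020).

Very rich classes can have a small Helly number. Any class closed under the pointwise median of three functions has $q\le2$. Indeed, if a minimal infeasible set had three or more points, we could fit it with each of three points left out in turn, and the median of the three fits would fit the whole set. This covers all $1$-Lipschitz functions, those monotone in any partial order, and those invariant under any group. Convex $1$-Lipschitz functions have $q\le r+2$, by Carathéodory's theorem.

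## 3 Learning a Metric from Noisy Samples

### 3.1 Upper Bound for General Base Classes

Put $a_2:=3$, and $a_q:=1+(q-1)\,q!\,(q+1)!$ for $q\ge3$.

**Theorem 1.** *Fix $q\ge2$, $\eta<1/2$ and $\epsilon,\delta\in(0,1)$. There is a constant $C=C(q,\eta,\epsilon,\delta)$ such that the following holds for every $\gamma$, every $\mathcal M$, and every $\mathcal H$ of Helly number at most $q$. Some algorithm uses*
$$
m\le C\left(V+V^{1/a_q}F^{1-1/a_q}\right)\ln^C\frac{eFV}{\gamma}
$$
*samples and, for every $\mathcal D$ with margin $\gamma$ and uniform noise at level $\eta$, returns with probability at least $1-\delta$ a metric of excess error at most $\epsilon$.*

The noisy labels give an unbiased estimate of whether the clean labels on $q$ given points are infeasible. The difficulty is to choose which points to look at. There can be $m^q$ overlapping tuples, and their combined noise hides the few that matter. The next lemma overcomes this for an arbitrary system of constraints.

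**Lemma 2.** *Fix an integer $k\ge1$ and $R\ge1$. There are $c,C>0$ such that the following holds. Let $\mathcal E$ be a $k$-partite $k$-uniform hypergraph on at most $n$ vertices, with $n\ge3$, and let $0<\alpha\le1$. There is a randomized test that observes independent variables $\hat g_v\in[-R,R]$, with unknown means $g_v\in[0,1]$, and*

1. *accepts if every edge has a vertex with $g_v\le1/n$;*
2. *rejects if there are at least $\alpha n$ disjoint edges all of whose vertices have $g_v\ge1/R$.*

*In either case it errs with probability at most $(Cn)^k\exp\big(-c\,(\alpha/\ln n)^{k!(k+1)!}\,n\big)$.*

In particular, one noisy copy of an assignment to any formula with clauses of bounded width distinguishes satisfying it from violating $n^{1-c}$ disjoint clauses, given the noise rate. The number of clauses is irrelevant.

### 3.2 Lower Bound for General Base Classes

It is natural to ask whether the Helly number has to enter the exponent. It does, even when there are only two metrics to choose from.

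**Theorem 3.** *Fix $q\ge2$ and $0<\eta<1/2$, and let $\gamma=1/2$. There is $c>0$ such that, for every integer $\ell\ge1$, there are a class of two metrics and a base class with Helly number at most $q$ and $F\le2q\ell+1$ with the following property. Every algorithm using $m\le c\,\ell^{1-1/(2q-1)}$ samples has expected excess error at least $c$ on some distribution with margin $\gamma$ and uniform noise at level $\eta$.*

So the exponent $2/3$ for $q=2$ is optimal, and no fixed polynomial saving holds for all base classes.

## 4 Data with Uninformative Features and Varying Noise Levels

Now fix $r\ge2$ and let $D>r$. Let $\mathcal M$ contain all $r\times D$ matrices of norm at most one, and let $\mathcal H$ contain all $1$-Lipschitz functions. The clean label thus depends on $r$ unknown combinations of the features, in any way that respects the margin. Put
$$
K:=\gamma^{-r},\qquad d:=\min\{D,\gamma^{-2}\}.
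$$
In this section constants depend only on $r$, and $\gamma$ is below a sufficiently small such constant. Then $F$ is of order $K$. Since order $K$ points can be labeled arbitrarily with margin $\gamma$, a learned *classifier* has worst-case error at least $c\min\{1,K/m\}$, even without noise (Ehrenfeucht et al., 1989).

### 4.1 Minimax Rates

Let $\mathcal R_{\rm unif}$ and $\mathcal R_{\rm bdd}$ be the minimax expected excess errors of a learned metric, over distributions with margin $\gamma$ and, respectively, uniform or bounded noise at level $\eta$.

**Theorem 4.** *Let $0\le\eta\le1/4$ and $m\ge1$, and put*
$$
\Phi_{\rm unif}:=\frac{\sqrt K}{m}\Big(d+\sqrt{\eta d\min\{m,K\}}\Big)^{1/2},\qquad
\Phi_{\rm bdd}:=\frac{\sqrt K}{m}\Big(d+\eta\min\{m,K\}\Big)^{1/2}.
$$
*Then*
$$
c\min\{1,\Phi_{\rm unif}\}\le\mathcal R_{\rm unif}\le C\,\Phi_{\rm unif}\ln\frac m\gamma,\qquad
c\min\Big\{1,\frac{\Phi_{\rm bdd}}{\ln^3K}\Big\}\le\mathcal R_{\rm bdd}\le C\,\Phi_{\rm bdd}\ln\frac m\gamma .
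$$
*The upper bounds hold even for $\operatorname{err}^{\gamma/2}(\hat M,\mathcal D)-\mathrm{opt}$.*

Taking $D\le\gamma^{-2}$ shows that the product $V^{1/3}F^{2/3}$ in Theorem 1 is tight up to logarithms. The second lower bound shows that Theorem 1 cannot extend to bounded noise. In particular, in the agnostic setting of Verma and Branson, nearly linear dependence on $F$ is necessary even for algorithms that return only a metric.

### 4.2 Adapting to the Noise Rate

The criterion that attains $\Phi_{\rm unif}$ is explicit. Partition $\mathbb R^r$ into cells of diameter about $\gamma$. Let $n_c^\pm$ count the examples with observed label $\pm1$ that $M$ sends to cell $c$. Define
$$
\operatorname{Res}(M):=\sum_{c\text{ occupied}}\frac{4n_c^+n_c^-}{n_c^++n_c^-},\qquad
\operatorname{Coll}(M):=1+m-\#\{\text{occupied cells}\},
$$
and average both over a constant number of partitions. The first quantity is a weighted count of close pairs with different labels. The second counts collisions regardless of labels. Over a finite list of candidates, we minimize
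$$
\frac{\operatorname{Res}(M)-T}{\operatorname{Coll}(M)},\tag{2}
$$
where $T$ is of order $d+\sqrt{\eta d\min\{m,K\}}$, up to a logarithm. The actual noise rate is not needed.

ERM has no such normalization. It rewards a metric for scattering the sample, because isolated noisy labels can always be fitted.

**Theorem 5.** *Let $0<\eta\le1/4$ and $m\ge2$. There is a distribution with margin $\gamma$ and uniform noise at level $\eta$ on which every algorithm that minimizes the empirical version of $\operatorname{err}^\gamma$ over $\mathcal M$ has expected excess error at least $c\,\eta^2\min\{1,K/m\}$.*

## 5 Discussion and Conclusion

Much of the theory of metric learning bounds a pair or triplet loss, as in Cao, Guo and Ying (2016) and Jain, Mason and Nowak (2017). Verma and Branson (2015) bound the error of the best downstream classifier by uniform convergence over pairs $(M,h)$. That argument learns the classifier as well, so it must pay for the capacity of $\mathcal H$.

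Two works come closest to ours. Beretta, Harms and Koch (2025) determine the sample complexity of noiseless feature selection on the Boolean cube and find a square-root saving. The noiseless case of Theorem 4 is the analogue for metrics, and Lemma 9 is a counting version of their collision bound. Aliakbarpour et al. (2024) use small certificates of non-realizability to learn a representation shared by many tasks. We borrow their device of locating certificates in a larger imaginary sample. Their certificate argument assumes clean labels, and their agnostic bounds use a number of samples per task linear in the VC dimension of the base class. Theorem 1 obtains a polynomial saving from a single task under constant noise.

Our problem is also related to testing and to estimating learnability. Kong and Valiant (2018) estimate the error of the best linear predictor from a sublinear sample, under distributional assumptions. Without such assumptions, Blais, Ferreira Pinto and Harms (2021) show that testing many classes is nearly as hard as learning them. Fischer, Lachish and Vasudev (2015) turn constant-query tests into sublinear sample-based tests when the values are observed exactly.

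Several tools come from elsewhere. Containers originate with Kleitman and Winston (1982), Balogh, Morris and Samotij (2015), and Saxton and Thomason (2015). The sampling step in Lemma 6 follows Saxton and Thomason (2016), and Campos and Samotij (2024) prove stronger statements of a similar form. Unbiased correction of noisy labels is standard (Natarajan et al., 2013). Hiding light elements behind heavy ones is the source of the exponent $2/3$ in closeness testing (Batu et al., 2013; Chan et al., 2014). Moment matching for Poisson mixtures follows Valiant and Valiant (2011) and Wu and Yang (2016). Criterion (2) is a shifted form of the classical residual variance adjusted for degrees of freedom.

Two questions remain open. For $q\ge3$, the best possible $a_q$ lies between $2q-1$ and the much larger value in Theorem 1, and we have not determined it. Also, our algorithms enumerate candidate metrics, so the results bound sample size and not running time.

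## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.
- M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.
- T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing closeness of discrete distributions. *J. ACM*, 2013.
- L. Beretta, N. Harms, C. Koch. Feature selection and junta testing are statistically equivalent. arXiv:2505.04604, 2025.
- E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.
- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- M. Campos, W. Samotij. Towards an optimal hypergraph container lemma. Preprint, 2024.
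- Q. Cao, Z.-C. Guo, Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 2016.
- S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. Comput.*, 1989.
- E. Fischer, O. Lachish, Y. Vasudev. Trading query complexity for sample-based testing and multi-testing scalability. *FOCS*, 2015.
- L. Jain, B. Mason, R. Nowak. Learning low-dimensional metrics. *NIPS*, 2017.
- D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. *NIPS*, 2013.
- D. Saxton, A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.
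- D. Saxton, A. Thomason. Simple containers for simple hypergraphs. *Combin. Probab. Comput.*, 2016.
- G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.
- N. Verma, K. Branson. Sample complexity of learning Mahalanobis distance metrics. *NIPS*, 2015. arXiv:1505.02729.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 2016.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

Constants here depend only on $q,\eta,\epsilon,\delta$. Call $M\in\mathcal N$ *bad* if its excess error exceeds $\epsilon$. Let $M^\circ\in\mathcal N$ be within $\gamma/2$ of $M^*$.

**Proof overview.** A bad metric has linearly many disjoint conflicts in a large imaginary sample, and some of them survive in the real sample. We build a test that detects the survivors through the noise. We run it for every metric in $\mathcal N$ and every guess of the noise rate.

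**Conflicts in a large sample.** Attach to each observation $x$ an independent uniform sign $s$ and an independent uniform color in $\{1,\dots,q\}$. Call $z=(x,s)$ a *literal*, and call it *true* if $s=f(x)$. A set of literals is a *conflict* for $M$ if the labeled points $(Mx,s)$ are infeasible. It is *rainbow* if it has exactly one literal of each color. Repeated observations count as different literals. Since $f(x)h^*(M^\circ x)\ge\gamma/2$ outside a null set, which we discard, no conflict for $M^\circ$ consists of true literals.

For a sufficiently large constant $C'$, choose an integer $N$ with
$$
C'\big(F\ln^2(eN/\gamma)+V\ln^{C'}N\big)\le N\le C(F+V)\ln^C(eFV/\gamma).
$$
Let $\Sigma$ consist of $N$ independent colored literals, and put $\rho:=\epsilon/(4q(2q)^q)$. We claim that for each bad $M$, with probability at least $1-2e^{-cN}$,
$$
\Sigma\text{ contains at least }\rho N\text{ disjoint rainbow conflicts made of true literals.}\tag{3}
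$$

We use the standard margin bound (Anthony and Bartlett, 1999, Theorems 10.1 and 12.8). For fixed $M$, except with probability $\exp(C_0F\ln^2(eN/\gamma)-\epsilon^2N/32)$, where $C_0$ is absolute, every $h\in\mathcal H$ satisfies
$$
\mathbf P[f(x)h(Mx)\le0]\le\tfrac1N\,\#\{i:f(x_i)h(Mx_i)<\gamma/2\}+\epsilon/2 .
$$
By (1), every $h$ then misses the margin on more than $\epsilon N/2$ clean labels.

Take a maximal family of disjoint $q$-subsets that are infeasible with their clean labels. The remaining points are feasible, or there are fewer than $q$ of them. In both cases the family has at least $\epsilon N/(2q)$ members. Independently, each member is rainbow and made of true literals with probability at least $(2q)^{-q}$. A Chernoff bound gives (3).

**Reduction to tests.** Let $\theta$ be one minus twice the actual noise rate. For a sample size $m\le N$ chosen below, let $\Theta$ be the set of powers of $1-1/m$ lying in $[1-2\eta,1]$. Then $|\Theta|\le Cm$. For $\vartheta\in\Theta$, assign to a sample literal $z=(x,s)$ with observed label $y$ the value
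$$
\hat g_z:=\tfrac12(1+sy/\vartheta).
$$
Given the literals, these values are independent and bounded in absolute value by $R:=2/(1-2\eta)$. Their means are $g_z=\frac12(1\pm\theta/\vartheta)$, with the plus sign for true literals. If $\vartheta\ge\theta$, then $g_z\in[0,1]$, and true literals have $g_z\ge1/2$. For the smallest $\vartheta^\circ\in\Theta$ with $\vartheta^\circ\ge\theta$, false literals have $g_z\le1/m$.

We construct a test for each pair $(M,\vartheta)$ such that:

- **(T1)** $(M^\circ,\vartheta^\circ)$ is accepted with probability at least $1-2\delta/3$.
- **(T2)** If $M$ is bad and $\vartheta\ge\theta$, then $(M,\vartheta)$ is accepted with probability at most $\exp(-cV\ln^2N)$.

The algorithm returns the metric of an accepted pair with the largest $\vartheta$. If $(M^\circ,\vartheta^\circ)$ is accepted, the chosen pair has $\vartheta\ge\theta$. There are at most $CNe^V$ pairs. By (T2) and a union bound, the algorithm therefore succeeds with probability at least $1-\delta$.

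**The test for $q\ge3$.** Put $b:=q!(q+1)!$ and
$$
m:=\Big\lceil N\big(V\ln^{b+2}N/N\big)^{1/a_q}\Big\rceil,\qquad p:=\frac m{2N},\qquad\alpha:=\frac{\rho p^{q-1}}4 .
$$
This $m$ is at most $N$ and satisfies the bound in the theorem. Condition on the colored sample literals, and apply Lemma 2 to the hypergraph of their rainbow conflicts, with $k=q$ and $n=m$. Since
$$
(\alpha/\ln m)^bm\ge c\,p^{a_q}N/\ln^bN\ge cV\ln^2N,
$$
the error probability in that lemma is at most $\exp(-cV\ln^2N)$. The pair $(M^\circ,\vartheta^\circ)$ satisfies its first condition, which gives (T1).

For (T2), generate the sample by keeping each literal of $\Sigma$ with probability $p$, then padding with fresh literals or truncating to size $m$. By (3) and Chernoff bounds, except with probability $Ce^{-c\alpha m}$, no truncation occurs and at least $\rho p^qN/2=\alpha m$ of the conflicts in (3) are kept. The second condition of Lemma 2 then holds.

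**The test for $q=2$.** Ignore the colors, and call two literals *neighbors* if they form a conflict. Put
$$
m:=\lceil N^{2/3}V^{1/3}\ln^2N\rceil,\qquad n:=\lfloor m/4\rfloor,\qquad\beta:=\rho/24 .
$$
Again $m\le N$, and $m$ satisfies the bound in the theorem. For a sufficiently small constant $c_0$, put
$$
\Delta:=\frac2{c_0\beta\delta},\qquad k:=\Big\lfloor\frac{c_0n}{\ln N}\Big\rfloor,\qquad\Delta':=\frac N{\beta k},\qquad p:=\frac\rho{8\Delta'} .
$$
Then $2pN\le n$ and $p^3N\ge cV\ln^3N$. Take disjoint subsamples $S_1,S_2,S_3,S_4$ of sizes $\lfloor c_0n\rfloor$, $n$, $n$ and an independent $\mathrm{Bin}(N,p)$ number. Reject if the last number exceeds $2pN$.

For $Q\subset S_1$, let $U(Q)$ be the set of all literals with no neighbor in $Q$. Let $\Gamma(Q)$ consist of those literals in $U(Q)$ that have at most $\Delta$ neighbors in $S_2\cap U(Q)$. The test has two steps.

1. Choose $\Gamma=\Gamma(Q)$ to minimize the average of $\hat g_z\mathbf 1[z\notin\Gamma]$ over $S_3$. Reject if the minimum exceeds $3\beta$.
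2. In the neighbor graph on $S_4\cap\Gamma$, sum $\hat g_z\hat g_{z'}$ over the isolated edges $\{z,z'\}$. Reject if the sum exceeds $\rho p^2N/128$, and accept otherwise.

By Hoeffding's inequality, except with probability $e^{-cn}$, all of the at most $2^{c_0n}$ averages in step 1 are within $\beta$ of their means. Given $\Gamma$ and the literals, step 2 adds at most $pN$ independent bounded terms. So its sum is within $\rho p^2N/256$ of its conditional mean, except with probability $2e^{-cp^3N}$.

*Proof of (T1).* Let $Q$ be the set of true literals of $S_1$. Every true literal lies in $U(Q)$. If the true neighbors of a fixed literal $z'$ have probability $a$, then for an independent random literal $z$,
$$
\mathbf P[z\text{ is a true neighbor of }z',\ z'\in U(Q)]=a(1-a)^{|S_1|}\le\frac1{|S_1|+1}\le\frac1{c_0n}.
$$
Sum over $z'\in S_2$ and apply Markov's inequality. The true literals outside $\Gamma(Q)$ have expected mass at most $1/(c_0\Delta)=\beta\delta/2$. With probability at least $1-\delta/2$, their mass is thus at most $\beta$. In that case $\mathbb E_z[g_z\mathbf 1[z\notin\Gamma(Q)]]\le\beta+1/m\le2\beta$, so step 1 does not reject.

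Every edge has a false endpoint, so the sum in step 2 has conditional mean at most one and does not cause rejection. Finally, $\mathbf P[|S_4|>2pN]\le e^{-pN/3}$. This proves (T1).

*Proof of (T2).* Generate $S_4$ by keeping each literal of $\Sigma$ with probability $p$, where $\Sigma$ is independent of $S_1,S_2,S_3$. Suppose step 1 does not reject. Then the true literals outside $\Gamma$ have mass at most $8\beta$. Except with probability $e^{-cN}$, at most $9\beta N$ of them lie in $\Sigma$.

We next control degrees. Given $Q\subset S_1$ and at most $k$ literals of $\Sigma$, let $W$ be the set of all their neighbors in $U(Q)$. There are at most $2^{c_0n}(N+1)^k\le e^{3c_0n}$ choices. Condition on $S_1$ and the defining literals, and apply Hoeffding's inequality to $S_2$ and to the rest of $\Sigma$. Since $k/N\le\beta/3$, a union bound shows that, except with probability $e^{-cn}$, the fractions of $S_2$ and of $\Sigma$ lying in $W$ differ by at most $\beta$ for every choice. If the defining literals belong to $\Gamma(Q)$, then $|S_2\cap W|\le k\Delta\le\beta n$, and so $|\Sigma\cap W|\le2\beta N$.

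Write $\Sigma':=\Sigma\cap\Gamma$ and start with $W=\emptyset$. While some literal of $\Sigma'$ has more than $N/k$ neighbors in $\Sigma'\setminus W$, add it to the literals defining $W$. This stops within $k$ steps. By double counting, at most $\beta N$ literals of $\Sigma'\setminus W$ then have more than $\Delta'$ neighbors in $\Sigma'$.

From the conflicts in (3), discard those that meet these literals, $W$, or the complement of $\Gamma$. There remains a matching $P$ of at least $(\rho-12\beta)N=\rho N/2$ edges between true literals. Each endpoint of $P$ has at most $\Delta'$ neighbors in $\Sigma'$. Each literal of $\Sigma'$ has at most $\Delta'$ neighbors among these endpoints.

Now reveal in rounds which literals of $\Sigma'$ were kept. An edge of $P$ is *available* if it has not been picked and neither endpoint has a neighbor already revealed to be kept. In each round, pick an available edge and reveal its endpoints. If both were kept, reveal all their neighbors.

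The endpoints of an available edge are still unrevealed. So each round finds an isolated edge of $S_4\cap\Gamma$ with conditional probability at least $p^2(1-2p\Delta')\ge p^2/2$. If $|S_4|\le2pN$, kept literals make at most $2pN\Delta'=\rho N/4$ edges unavailable, so there are at least $\rho N/4$ rounds. By a Chernoff bound, except with probability $e^{-cp^2N}$, either the test has already rejected or there are at least $\rho p^2N/16$ isolated edges between true literals.

Each such edge contributes at least $1/4$ to the mean in step 2, and no edge contributes negatively. The mean is therefore at least $\rho p^2N/64$, and the test rejects. The exceptional probabilities sum to at most $\exp(-cV\ln^2N)$. ∎

### A.2 Proof of Lemma 2

We use induction on $k$, for all $R$ at once. We may assume that $\alpha n$ exceeds any fixed constant, since otherwise the claimed bound exceeds one for suitable $c,C$.

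For $k=1$, sum $\hat g_v$ over the vertices that form edges, and reject if the sum exceeds $\alpha n/(2R)$. The mean is at most $1$ in the first case and at least $\alpha n/R$ in the second. Hoeffding's inequality bounds the error by $e^{-c\alpha^2n}$.

For $k\ge2$, put
$$
\tau:=\frac\alpha{5R\,2^{k+2}},\qquad\sigma:=\frac{\tau^2}{16R^2\ln(3kn+1)},
$$
and take the list of containers and the number $\Delta$ from Lemma 6 below. Let $A$ contain each vertex independently with probability $1/2$. For a container $\Gamma$, set
$$
X(\Gamma):=2\sum_{v\in A\setminus\Gamma}\hat g_v .
$$
The list has at most $e^{\tau^2n/(16R^2)}$ members. By Hoeffding's inequality, except with probability $2e^{-\tau^2n/(16R^2)}$, every $X(\Gamma)$ is within $\tau n$ of $\sum_{v\notin\Gamma}g_v$. The test chooses $\Gamma$ to minimize $X(\Gamma)$, and rejects if $X(\Gamma)>4\tau n$.

Otherwise, let $G$ be the graph that Lemma 6 attaches to $\Gamma$. By König's edge-coloring theorem, its edges between different parts split into at most $k^2\min\{k\Delta,n\}$ matchings, each joining two fixed parts.

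For each matching, form a $(k-1)$-partite hypergraph as follows. Delete $A$, and replace the two parts by a single part whose vertices are the remaining matched pairs. Keep the edges of $\mathcal E$ that avoid $A$ and contain such a pair. Give the pair $\{u,v\}$ the value $\hat g_u\hat g_v$. Conditionally on $A$ and the values in $A$, the values in this hypergraph are independent, and the pair has mean $g_ug_v$. Run the test for $k-1$ on it, with parameters $R^2$ and
$$
\alpha':=\frac{\alpha}{2^{k+2}k^3\Delta}.
$$
Reject if any of these tests rejects.

In the first case, $I:=\{v:g_v>1/n\}$ contains no edge. So some container has $\sum_{v\notin\Gamma}g_v\le2\tau n+1\le3\tau n$, and the first step does not reject. Every contracted hypergraph again satisfies the first condition. A union bound over at most $k^2n$ tests finishes this case.

In the second case, except with probability $e^{-c\alpha n}$, at least $2^{-k-1}\alpha n$ of the given disjoint edges avoid $A$. If the first step does not reject, then $\sum_{v\notin\Gamma}g_v\le5\tau n$. So at most $5R\tau n=2^{-k-2}\alpha n$ of these edges leave $\Gamma$. Each of the others contains an edge of $G$. By pigeonhole, one contracted hypergraph satisfies the second condition with parameters $R^2$ and $\alpha'$.

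Finally, $\Delta\le C\alpha^{-(k+2)(k-1)}\ln^{k-1}n$. Hence $\alpha'/\ln n\ge c(\alpha/\ln n)^{k(k+1)}$. Since $k(k+1)\cdot(k-1)!\,k!=k!\,(k+1)!$, the claimed bound follows. ∎

**Lemma 6 [containers covered by a sparse graph].** *Let $\mathcal E$ be a $k$-uniform hypergraph on at most $n$ vertices, with $k\ge2$, and let $0<\sigma,\tau\le1$. Put $\zeta:=\tau/(4k)$ and $\Delta:=\lceil(\sigma\zeta^k/2)^{-(k-1)}\rceil$. There is a list of at most $(3kn+1)^{\sigma n}$ vertex sets, called containers, such that:*

1. *For each container $\Gamma$ there is a graph $G$ of maximum degree at most $k\Delta$ such that every edge of $\mathcal E$ inside $\Gamma$ contains an edge of $G$.*
2. *Every vertex set $I$ containing no edge of $\mathcal E$ satisfies $|I\setminus\Gamma|\le2\tau n$ for some container $\Gamma$.*

*Proof.* For each vertex set $W$, fix a maximal family $\mathcal L(W)$ of edges inside $W$ in which any two edges share at most one vertex and all degrees are at most $\Delta$. Call a vertex *full* if its degree in this family is $\Delta$. Given $I$, start with $W$ equal to the whole vertex set and repeat the following step.

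If at most $\tau n$ vertices are full, stop, and let $\Gamma$ be $W$ without them. By maximality, every edge inside $\Gamma$ shares at least two vertices with an edge of $\mathcal L(W)$. So property 1 holds for the graph of pairs covered by $\mathcal L(W)$.

Otherwise, let $e_j$ count the edges of $\mathcal L(W)$ with at least $j$ vertices in $I$. Then $e_0\ge\tau n\Delta/k$ and $e_k=0$. The least $j$ with $e_{j+1}\le\zeta e_j$ satisfies $e_j\ge\zeta^{k-1}e_0\ge4\zeta^kn\Delta$. Let $d_j(v)$ count the edges $e\ni v$ of $\mathcal L(W)$ with $|(e\setminus v)\cap I|\ge j$. Every edge has a vertex outside $I$, so
$$
\sum_vd_j(v)\ge e_j,\qquad\sum_{v\in I}d_j(v)\le ke_{j+1}\le\tau e_j/4 .
$$

Let $Q$ contain each vertex of $W$ independently with probability $\Delta^{-1/(k-1)}\le\sigma\zeta^k/2$. Let $Z$ be the set of vertices $v$ for which some edge counted by $d_j(v)$ has $e\setminus v\subset Q$. For fixed $v$ the sets $e\setminus v$ are disjoint. Thus $\mathbf P[v\in Z]=1-(1-1/\Delta)^{d_j(v)}$, which lies between $d_j(v)/(2\Delta)$ and $d_j(v)/\Delta$. It follows that
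$$
\mathbb E\Big[|Z|-\frac{|Z\cap I|}\tau-\frac{|Q|}\sigma\Big]\ge\frac{e_j}\Delta\Big(\frac12-\frac14-\frac18\Big)>0 .
$$
Choose $Q$ for which the bracket is positive, and replace $W$ by $W\setminus Z$.

The removed sets are nonempty and disjoint. So the process stops, with $\sum|Z\cap I|\le\tau n$ and $\sum|Q|\le\sigma n$. This gives property 2.

Each $Q$ is nonempty, and $Z$ is determined by $W$, $j$, $Q$ and $Q\cap I$. List the vertices of the successive sets $Q$, record whether each is in $I$, and mark the last vertex of each round with $j$. This is a word of length at most $\sigma n$ over at most $2(k+1)n\le3kn$ symbols, and it determines $\Gamma$. ∎

### A.3 Proof of Theorem 3

Let $r=D=2q\ell+1$. Arrange $2q\ell$ of the standard basis vectors into $\ell$ *units*, each consisting of a left group and a right group of $q$ vectors. Let $\mathcal H$ consist of the functions
$$
h_s(x):=\sum_is_i\big[\tfrac12-\|x-e_i\|\big]_+,
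$$
where $s\in\{\pm1\}^D$ has product $+1$ on every left group. These functions are $1$-Lipschitz, and $F\le\log_2|\mathcal H|\le D$. A margin constraint is either unsatisfiable or fixes one $s_i$. So an infeasible set contains an unsatisfiable point, a contradictory pair, or $q$ points that violate a parity. The Helly number is thus at most $q$.

Let $M_0$ be the identity, and let $M_1$ exchange the two groups of each unit. Apply Lemma 7 below with one block, $\mu=m/\ell$, and the last basis vector as the extra point. Mass within a unit is uniform, and all labels are flipped at rate $\eta$.

A decoy has all clean labels $+1$. A signal has uniformly random clean labels, subject to having product $+1$ on the group that $M_b$ sends to the left and product $-1$ on the other. Then $M_b$ has margin $1/2$. Under $M_{1-b}$, every hypothesis errs on at least one point of each signal.

Fewer than $q$ examples from a signal have the same law for both values of $b$. So Lemma 8 applies with $\lambda=\eta$ and $\pi=\mu/40$. Its conditions hold once $\ell\mu^{2q-1}$ is below a small constant. Lemma 7 then gives constant expected excess error. ∎

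**Lemma 7 [from indistinguishable blocks to excess error].** *Consider $v$ blocks of $\ell$ disjoint input regions, called units. Put $\pi:=\frac1{40}\min\{1,m/(v\ell)\}$ and let $\mu\le m/(v\ell)$. Draw independent uniform bits $b_1,\dots,b_v$. Given these, each unit of block $i$ independently receives a random finite measure on labeled points, whose law depends on the bits only through $b_i$. With probability at least $1-\pi$ the unit is a signal, of mass $\mu$. Otherwise it is a decoy, of mass at most $8$. Add a fixed measure of mass $30m$ at an extra point, and normalize the sum to obtain $\mathcal D$.*

*Suppose that $\mathcal D$ always has margin $\gamma$ and noise at level $\eta$, and that:*

1. *Each $M$ determines guesses $\hat b_i$ such that, when $\hat b_i\ne b_i$, every $h$ has $f(x)h(Mx)\le0$ on at least a fraction $c_1$ of each signal in block $i$.*
2. *For the Poisson process whose intensity is the unnormalized measure, the laws of its restriction to block $i$ given $b_i=0$ and given $b_i=1$ are within $1/2$ in total variation.*

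*Then every algorithm using $m$ samples has expected excess error at least $c\,c_1(1-2\eta)\mu v\ell/m$ for some such $\mathcal D$, where $c>0$ is absolute.*

*Proof.* Realize the Poisson process as an initial segment, of Poisson length, of an i.i.d.\ sequence from $\mathcal D$. Run the algorithm on the first $m$ terms. By Chebyshev's inequality, the segment is shorter than $m$ with probability at most $1/20$. The blocks are independent, so by condition 2 every guess of $b_i$ from the process errs with probability at least $1/4$. Hence the returned metric has $\hat b_i\ne b_i$ with probability at least $1/5$.

The expected total mass is at most $32m$. By Markov's inequality, it exceeds $640m$ with probability at most $1/20$. Likewise, more than half of the units in block $i$ are decoys with probability at most $1/20$. So with probability at least $1/10$, every $h$ errs on $\mathcal D$-mass at least $c_1\mu\ell/(1280m)$ in block $i$. Sum over $i$ and use (1). ∎

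**Lemma 8 [noisy decoys hide signals].** *Let $L_0,L_1,Q$ be laws of finite sequences of labeled positions. Under each, the positions are i.i.d. uniform on the same finite set. The length is Poisson with mean $\mu$ under $L_0,L_1$ and with mean $1$ under $Q$. Suppose that $L_0$ and $L_1$ agree on sequences shorter than $q$, where $q\ge2$. Suppose that under $Q$, given any $j$ positions, every labeling has probability at least $\lambda^j/2$. Put $P_b:=(1-\pi)L_b+\pi Q$. If $\mu^2\le\lambda$ and $16\ell(\mu^2/\lambda)^q\le\pi$, then $P_0^{\otimes\ell}$ and $P_1^{\otimes\ell}$ are within $1/2$ in total variation.*

*Proof.* On sequences of length $j$ we have $L_b/Q\le2e(\mu/\lambda)^j$, and $|L_0-L_1|$ has total mass at most $2\mu^j/j!$. Hence
$$
H^2:=\sum\big(\sqrt{P_0}-\sqrt{P_1}\big)^2\le\sum\frac{(L_0-L_1)^2}{2\pi Q}\le\frac{2e}\pi\sum_{j\ge q}\frac{(\mu^2/\lambda)^j}{j!}\le\frac4\pi\Big(\frac{\mu^2}\lambda\Big)^q .
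$$
The total variation distance between the products is at most $\sqrt{\ell H^2}\le1/2$. ∎

### A.4 Proof of Theorem 4: Upper Bounds

**Candidates.** We first build a list of metrics, without using labels, that contains some $M^\circ$ with $\|(M^\circ-M^*)x_i\|\le\gamma/8$ for all $i$. If $D\le\gamma^{-2}$, take a spectral $\gamma/8$-cover of $\mathcal M$.

Otherwise put $a:=\gamma/(8\sqrt r)$ and run the following perceptron from $A=0$. While some $i$ has $\|(M^*-A)x_i\|>\gamma/8$, pick a signed basis vector $e$ with $e^{\mathsf T}(M^*-A)x_i>a$. Replace $A$ by the Frobenius projection of $A+aex_i^{\mathsf T}$ onto the convex set $\mathcal M$. Each step lowers $\|M^*-A\|_F^2$ by at least $a^2$, so there are at most $s:=\lfloor64r^2/\gamma^2\rfloor$ steps. List the outcomes of all sequences of at most $s$ choices $(i,e)$. There are at most $(2rm+1)^s$ of them. We may assume $s\le m/2$, since otherwise $\sqrt{dK}/m\ge c$ and the theorem's upper bounds are trivial.

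In both cases the list has log-size at most $Cd\ln(m/\gamma)$. Each entry depends on a fixed set of at most $m/2$ sample points.

**Cells.** Cut $\mathbb R^r$ into cubes of diameter $\gamma/4$. At most $CK$ of them meet the unit ball. Join two cubes if their distance is at most $\gamma$. This graph has bounded degree, so its edges split into $J\le C$ matchings. Merging matched cubes gives $J$ partitions with cells of diameter at most $3\gamma/2$. Any two points within distance $\gamma$ share a cell in at least one partition.

For a candidate and a partition, let $p_c^\pm$ be the probability, and $N_c^\pm$ the number of sample points, in cell $c$ with *clean* label $\pm1$. Let $\kappa\le C\min\{m,K\}$ be the number of occupied cells, and put
$$
u:=\sum_c\min\{p_c^+,p_c^-\},\qquad Z:=\sum_c\min\{N_c^+,N_c^-\}.
$$
For $M^\circ$ we have $Z=0$ in every partition, because sample points in one cell are within $7\gamma/4<2\gamma$ under $M^*$.

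Let $t:=Cd\ln(m/\gamma)$, with $C$ large enough that events of probability $O(e^{-t})$ can be excluded for all candidates and partitions at total cost $O(1/m)$. This cost is absorbed in the claimed rates. Apply Lemma 9 below to the sample points on which a candidate does not depend. Since adding points cannot decrease $Z$,
$$
u\le\frac Cm\Big(Z+t+\sqrt{K(Z+t)}\Big).\tag{4}
$$

In every cell of every partition, discard the inputs that carry the less probable clean label. Remaining inputs with different clean labels have images more than $\gamma$ apart. On these images, $Mx\mapsto f(x)\gamma/2$ is $1$-Lipschitz, so it extends to a member of $\mathcal H$. Thus $\operatorname{err}^{\gamma/2}(M,\mathcal D)-\mathrm{opt}$ is at most the sum of $u$ over the $J$ partitions.

By (4) and $d\le K$, it now suffices to return a candidate that has, in every partition,
$$
Z\le C\big(t+\sqrt{\eta t\min\{m,K\}}\big)\quad\text{(uniform noise)},\qquad Z\le C\big(t+\eta\min\{m,K\}\big)\quad\text{(bounded noise)}.
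$$
From here on we condition on $x_1,\dots,x_m$.

**Uniform noise.** Write the label vector as $y=\theta f+\xi$, where $\theta\ge1/2$ and the $\xi_i$ are independent and centered, with common variance $\sigma^2$. Let $P$ be the orthogonal projection onto vectors that are constant on cells. For one partition, $\operatorname{Res}=\|(I-P)y\|^2$.

We have $\xi^{\mathsf T}P\xi=\sum_cW_c^2$, where $W_c$ is the sum of the $\xi_i$ in cell $c$ divided by the square root of their number. The $W_c^2$ are independent with mean $\sigma^2$. To bound their moments, replace each $\xi_i$ by its difference with an independent copy. This difference is symmetric, lies in $\{0,\pm2\}$, and is nonzero with probability at most $2\eta$. Comparing monomials with those of a Rademacher sum gives
$$
\mathbb EW_c^{2j}\le2\eta\,4^j(2j-1)!!\le2\eta\,8^jj!\qquad(j\ge1).
$$
By Bernstein's inequality, $|\xi^{\mathsf T}P\xi-\sigma^2\kappa|\le C(\sqrt{\eta\kappa t}+t)$, except with probability $2e^{-t}$.

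The same bound with singleton cells shows that $\hat\sigma^2:=\|\xi\|^2/m\le4$ satisfies $\kappa|\hat\sigma^2-\sigma^2|\le C(\sqrt{\eta\kappa t}+t)$. Therefore
$$
\big|\,\|(I-P)\xi\|^2-\hat\sigma^2(1+m-\kappa)\big|\le C(\sqrt{\eta\kappa t}+t).
$$

The vector $w:=(I-P)f$ has $\|w\|^2=\sum_c4N_c^+N_c^-/(N_c^++N_c^-)\ge2Z$, and it vanishes when $Z=0$. By Hoeffding's inequality, $|\langle w,\xi\rangle|\le\|w\|\sqrt{2t}$ except with probability $2e^{-t}$. Then
$$
\theta^2\|w\|^2+2\theta\langle w,\xi\rangle\ge\theta^2\|w\|^2/2-4t\ge Z/4-4t .
$$

Average over the partitions, and write $\bar Z$ for the average of $Z$. With $T:=C(t+\sqrt{\eta t\min\{m,K\}})$, we obtain for every candidate
$$
\operatorname{Res}(M)\ge\hat\sigma^2\operatorname{Coll}(M)+\bar Z(M)/4-T,
\qquad\text{while}\qquad
\operatorname{Res}(M^\circ)\le\hat\sigma^2\operatorname{Coll}(M^\circ)+T .
$$
By the second inequality, the minimum of (2) is at most $\hat\sigma^2$. By the first, its minimizer has $\bar Z\le8T$. So $Z\le8JT$ in every partition.

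**Bounded noise.** Let $\hat Z$ be defined like $Z$, but with the observed labels. Return the candidate whose largest $\hat Z$ over the partitions is smallest. Comparing with $M^\circ$ shows that all its values of $\hat Z$ are at most $n_{\rm flip}$, the number of flipped labels.

Let $B_c^\pm$ be the sum of $y_if(x_i)$ over the points of cell $c$ with clean label $\pm1$. Counting gives $\hat Z-n_{\rm flip}=\sum_c\min\{B_c^+,B_c^-\}$. Since $\eta\le1/4$, we have $\mathbb E\,2^{-y_if(x_i)}\le7/8$. Put $a_c:=\min\{N_c^+,N_c^-\}$. Separating the cases in which a group has no flip and in which a specified point is flipped,
$$
\mathbb E\,2^{-\min\{B_c^+,B_c^-\}}\le2^{-a_c}+\sum_\pm2\eta N_c^\pm(7/8)^{N_c^\pm-1}\le(15/16)^{a_c}(1+C\eta).
$$
The cells are independent, so $\mathbf P[\hat Z\le n_{\rm flip}]\le(15/16)^Ze^{C\eta\kappa}$. A union bound shows that the returned candidate has $Z\le C(t+\eta\kappa)$ in every partition. ∎

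**Lemma 9 [impure cells produce collisions].** *Fix a partition into at most $K$ cells, and compute $Z$ from $n$ independent points. With probability at least $1-2e^{-t}$, we have $nu/2\le8(Z+t)+\sqrt{8K(Z+t)}$.*

*Proof.* Let $Z'$ be computed from a $\mathrm{Poisson}(n/2)$ number of points. That number is at most $n$ with probability at least $1/2$, so $\mathbb Ee^{-Z}\le2\,\mathbb Ee^{-Z'}$.

In cell $c$, the two counts dominate independent Poisson variables of mean $a_c:=\frac n2\min\{p_c^+,p_c^-\}$. If $a_c>0$, split each into $\lceil a_c\rceil$ independent pieces of equal mean, and pair the pieces. Both pieces of a pair are nonzero with probability at least $(a_c/(2\lceil a_c\rceil))^2$. The smaller count is at least the number of such pairs. With $s:=\sum_ca_c=nu/2$, independence and the Cauchy–Schwarz inequality give
$$
\mathbb Ee^{-Z'}\le\exp\Big(-\sum_c\frac{a_c^2}{8(1+a_c)}\Big)\le\exp\Big(-\frac{s^2}{8(K+s)}\Big).
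$$
By Markov's inequality, $s^2\le8(K+s)(Z+t)$ with probability at least $1-2e^{-t}$. Solving for $s$ proves the lemma. ∎

### A.5 Proof of Theorem 4: Lower Bounds

**Geometry.** Put $w:=12\gamma$. The *centers* are the nonzero points of $3w\mathbb Z^r$ of norm at most $1/4$, placed in the first $r$ coordinates. Their number $n_0$ is of order $K$. Let
$$
v:=\min\{D-r,\lfloor(2w)^{-2}\rfloor,n_0\},\qquad\ell:=\lfloor n_0/v\rfloor .
$$
Then $v$ is of order $d$ and $v\ell$ is of order $K$. Assign $\ell$ centers to each of $v$ blocks. With $U:=[-1,-\frac18]\cup[\frac18,1]$, the unit with center $o$ in block $i$ consists of the points
$$
x(t):=o+w\,\frac{t_0+t_1}2\,e_1+w\sum_{j=2}^rt_je_j+\frac{t_0-t_1}4\,e_{r+i},\qquad t\in U^{r+1}.
$$
They lie in the unit ball. For $b\in\{0,1\}^v$, define
$$
M_bx:=\frac1{\sqrt2}\Big((x_1,\dots,x_r)+2w\,e_1\sum_{i=1}^v(-1)^{b_i}x_{r+i}\Big).
$$
Since $4w^2v\le1$, this map has norm at most one. On the unit above, $\sqrt2M_bx(t)=o+w(t_{b_i},t_2,\dots,t_r)$.

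Put $\psi(t):=\prod_{j\ge2}\operatorname{sign}t_j$. In a signal, $t$ is uniform and the clean label is $s\operatorname{sign}(t_{b_i})\psi(t)$, where $s$ is a uniform sign drawn for that unit. In a decoy, the clean label is $s\psi(t)$ for some sign $s$. The extra point is the origin, with clean label $+1$. Under $M_b$, different clean labels are at least $w/(4\sqrt2)>2\gamma$ apart. So all these distributions have margin $\gamma$.

Given $M$, Lemma 10 below supplies one index $j^*$ for all units of block $i$. Set $\hat b_i=1$ if $j^*=0$, and $\hat b_i=0$ otherwise. If $\hat b_i\ne b_i$, the signal labels involve $\operatorname{sign}t_{j^*}$. So condition 1 of Lemma 7 holds with $c_1=14^{-(r+1)}$. If condition 2 holds for all $\mu\le\mu_0$, that lemma gives the lower bound
$$
c\min\{1,\mu_0K/m\}.\tag{5}
$$

Call $(\operatorname{sign}t_0,\operatorname{sign}t_1)$ the *position* of an example and $y\psi(t)$ its *reduced label*. Together they form one of eight *types*. In all constructions below, $t$ is uniform given the type, subject to its position. So it suffices to compare laws of types. Let $L_b$ be this law for a signal with bit $b$. Because of the random sign $s$, the laws $L_0$ and $L_1$ agree on samples of size at most one.

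**No noise.** Use no decoys. Then $L_0$ and $L_1$ are within $\mu^2/2$ in total variation, so we may take $\mu_0=\ell^{-1/2}$. Bound (5) becomes $c\min\{1,\sqrt{dK}/m\}$. It applies to both noise models.

**Uniform noise.** Flip all labels at rate $\eta>0$. A unit is a decoy with probability $\pi$, and then it has mass one, uniform $t$ and a uniform sign $s$. Given $j$ positions in a decoy, each reduced labeling has probability at least $\frac12\eta^{j/2}(3/4)^j$, as we see by taking $s$ to be its majority sign. Lemma 8 applies with $q=2$ and $\lambda=\frac34\sqrt\eta$, and allows $\mu_0=c(\eta\pi/\ell)^{1/4}$. Bound (5) becomes
$$
c\min\Big\{1,\frac{\sqrt K}m\big(\eta d\min\{m,K\}\big)^{1/4}\Big\}.
$$
Together with the noiseless bound, this proves the claim for $\mathcal R_{\rm unif}$.

**Bounded noise.** Let $\eta>0$ and make the signals noiseless. We choose decoys that almost cancel $L_0-L_1$, viewed as a signed measure on count vectors $\mathbf k\in\mathbb N^8$. For a signed measure $\omega$ on intensity vectors, let $\mathsf P\omega$ be the corresponding mixture of products of eight Poisson laws. Put $n:=\lceil C\ln K\rceil$.

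Fix $\mathbf k\in\{0,\dots,n\}^8$ with total count $j$. Choose a sign $s$ that is the reduced label of at least half of the counted examples. Apply Lemma 11 below to each type, with $\beta=1$ if its reduced label is $s$ and $\beta=\eta/(4n^2)$ otherwise. Let $\omega_{\mathbf k}$ be the product of the eight measures. On $\{0,\dots,n\}^8$, the mixture $\mathsf P\omega_{\mathbf k}$ is the indicator of $\mathbf k$. Its mixing measure has variation norm
$$
\|\omega_{\mathbf k}\|\le(2e)^8(2n^2)^j(4n^2/\eta)^{j/2}=(2e)^8\big(4n^3/\sqrt\eta\big)^j .
$$
In its support, types with reduced label $s$ have intensity in $[1/(4n^2),1]$, and the others have intensity at most $\eta/(4n^2)$. So each such intensity vector is a valid decoy with sign $s$ and flip probabilities at most $\eta$.

Put $\omega:=\sum_{\mathbf k\in\{0,\dots,n\}^8}(L_0-L_1)(\mathbf k)\,\omega_{\mathbf k}$. For $\mu\le\mu_0:=c\sqrt{\eta\pi}/n^3$,
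$$
\|\omega\|\le2(2e)^8\sum_{j\ge2}\frac{(4n^3\mu/\sqrt\eta)^j}{j!}\le\pi .
$$
The measures $\mathsf P\omega$ and $L_0-L_1$ agree on $\{0,\dots,n\}^8$. All intensities are at most one, so each Poisson product involved puts mass at most $8/(n+1)!$ outside this box. Writing $\omega=\omega^+-\omega^-$ for the Jordan decomposition, we get
$$
\big\|(L_0+\mathsf P\omega^-)-(L_1+\mathsf P\omega^+)\big\|_1\le24/(n+1)! .
$$

Both measures in parentheses have mass in $[1,1+\pi]$. Normalize them, and use them as the laws of a unit for $b_i=0$ and $b_i=1$. A unit is then a decoy with probability at most $\pi$. The two laws are within $24/(n+1)!\le1/(2\ell)$ in total variation, so condition 2 of Lemma 7 holds. Bound (5) becomes
$$
c\min\Big\{1,\frac{\sqrt{\eta K\min\{m,K\}}}{m\ln^3K}\Big\}.
$$
Together with the noiseless bound, this proves the claim for $\mathcal R_{\rm bdd}$. ∎

**Lemma 10 [a rank-$r$ metric loses a direction].** *Let $t$ be uniform on $U^{r+1}$, let $x(t)$ be affine, and let $M$ have $r$ rows. Choose a nonzero $\tau$ in the kernel of the linear part of $t\mapsto Mx(t)$, and let $j^*$ maximize $|\tau_j|$. Suppose that $f(x(t))$ is, up to sign, the product of $\operatorname{sign}t_j$ over a set of indices containing $j^*$. Then every $h$ has $f(x)h(Mx)\le0$ with probability at least $14^{-(r+1)}$.*

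*Proof.* Scale $\tau$ so that $\tau_{j^*}=3/8$. Let $E$ be the box where $t_{j^*}\in[-\frac28,-\frac18]$ and all other coordinates lie in $[\frac48,\frac58]$. The boxes $E$ and $E+\tau$ are disjoint subsets of $U^{r+1}$, each of probability $14^{-(r+1)}$. For $t\in E$, the points $x(t)$ and $x(t+\tau)$ have the same image and opposite labels. So $h$ errs on at least one of them. ∎

**Lemma 11 [signed Poisson mixtures].** *Let $0<\beta\le1$, $n\ge1$ and $0\le k\le n$. There is a signed measure $\omega$ on $I:=[\beta/(4n^2),\beta]$ with $\|\omega\|\le2e(2n^2/\beta)^k$ such that $\int e^{-x}x^j/j!\,d\omega(x)=\mathbf 1[j=k]$ for $0\le j\le n$.*

*Proof.* For a polynomial $P$ of degree at most $n$, Markov's inequality for derivatives gives $\|P'\|_{[0,\beta]}\le(2n^2/\beta)\|P\|_{[0,\beta]}$ in supremum norm. Hence $\|P\|_{[0,\beta]}\le2\|P\|_I$, and $|P^{(k)}(0)|\le2(2n^2/\beta)^k\|P\|_I$. By the Hahn–Banach and Riesz theorems, the functional $P\mapsto P^{(k)}(0)$ is integration against a signed measure on $I$ of norm at most $2(2n^2/\beta)^k$. Multiply this measure by $e^x$. ∎

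### A.6 Proof of Theorem 5

Use $w$, $U$ and the centers from Section A.5. Put $k:=\min\{m,n_0-1\}$ and $a:=1/(24\sqrt r)$. The distribution has three parts.

- For each of $k$ centers $o$, the *twin* points $o$ and $o+ae_{r+1}$ have mass $1/(4m)$ each and clean label $+1$.
- Mass $p$, chosen below, lies on the points $w\sum_{j=1}^rt_je_j+\frac12t_0e_{r+1}$, with $t$ uniform on $U^{r+1}$. Their clean label is $\prod_{j\ge1}\operatorname{sign}t_j$.
- The remaining mass lies at one unused center, with clean label $+1$.

All labels are flipped at rate $\eta$. Projection onto the first $r$ coordinates has margin $\gamma$.

Let $E_0$ be the sum, over all atoms, of the smaller of the two observed label counts. Let $N_0$ be the number of examples from the second part. Let $G$ count the twin pairs that receive exactly one example at each point, with different labels. Then
$$
\mathbb EG=k\,\frac{m(m-1)}{16m^2}\Big(1-\frac1{2m}\Big)^{m-2}2\eta(1-\eta)\ge\frac{\eta k}{100}.
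$$
Take $p:=\eta k/(200m)$. Since $G\le k$, we have $\mathbf P[G>N_0]\ge\mathbb E[G-N_0]/k\ge\eta/200$.

The metric $x\mapsto\big((x_1,\dots,x_r)+(w/a)x_{r+1}e_1\big)/\sqrt2$ has norm at most one and puts all atoms more than $2\gamma$ apart. So it admits a hypothesis with at most $E_0+N_0$ empirical margin errors.

Now take any $M\in\mathcal M$, and apply Lemma 10 to the second part. If $j^*=0$, the kernel relation gives $\|Me_{r+1}\|\le2w\sqrt r$. Twins then have images within $\gamma$ of each other, so every hypothesis makes at least $E_0+G$ empirical margin errors.

On the event $G>N_0$, every empirical minimizer therefore has $j^*\ne0$. By Lemma 10 and (1), its excess error is at least $cp$. The expected excess error is thus at least $c\eta p\ge c\,\eta^2\min\{1,K/m\}$. ∎
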